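# SCOUT: Trading Bits for Powers of Client Dissimilarity in Federated CASH with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Combined Algorithm Selection and Hyperparameter optimization (CASH) in Federated Learning (FL) asks which configuration would have the smallest validation loss after federated training. Local training is a cheap proxy, but its error grows with the dissimilarity $\delta$ between clients. We study how far communication can reduce this error without training the model.

Consider $J\le d$ configurations with $d$ parameters each. Assume strongly convex training losses, dimension-free bounds on sufficiently many derivatives, shared randomness, and equally weighted clients whose losses are within a small $\delta$ of a public reference loss. If $0<\beta<1$ and $1/(1-\beta)$ is not an integer, then for large $d$ the best selection error attainable with $Jd^\beta$ bits is
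$$\Theta\big(\delta^{\,2+\lfloor 1/(1-\beta)\rfloor}\big).$$
Our protocol, SCOUT, attains this error, and the lower bound covers all randomized interactive protocols. Without a reference, every fixed power of $\delta$ is still attainable with $d^{1-\Omega(1)}$ bits per configuration. For least squares with similar Hessians, we prove an analogous law for every $\delta<1$ without a reference. The lower bounds rest on a communication bound, tight up to logarithms, for alternating products of any fixed number of orthogonal matrices.

## 1 INTRODUCTION

**Motivation.** Before a federation can train a model, it must agree on an algorithm and its hyperparameters (HPs). Training every candidate is expensive, since one uncompressed exchange already carries all $d$ parameters. FLASH [Alam et al., 2023] avoids this expense by scoring candidates with losses from local training, and running FL only for the winner. Its error bound has a term linear in the Wasserstein dissimilarity of the client datasets.

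Is such an error the unavoidable price of selecting without training? If it is not, how many bits does each improvement cost? The server needs only one number per configuration. However, that number depends on a $d$-dimensional model that no participant holds.

**SCOUT overview.** SCOUT (Selecting Configurations withOUT training) expands the loss of the federated model in powers of the dissimilarity. Each term is a contraction of derivative tensors along a tree, and each tensor belongs to one client. The clients evaluate the tree by passing short random sketches along its edges. The sketches are far too noisy to recover the vectors they encode, yet the scalar at the root has bounded variance. A tree with $k$ edges needs sketches of length $d^{1-1/k}$.

**Summary of contributions.** All results use shared randomness and the assumptions of Section 3. The integer $k\ge1$ is fixed, and $\tilde O,\tilde\Omega$ hide logarithms. The lower bounds assume equal client weights, $J\le d$ and large $d$.

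- For smooth strongly convex losses within a small $\delta$ of a public reference, SCOUT has selection error $O(\delta^{k+2})$ using $\tilde O(Jd^{1-1/k})$ bits in total, for any number of clients. Without a reference, $\tilde O(Jd^{1-1/(5k+3)})$ bits suffice.
- Improving this error by a sufficiently large constant factor requires $\tilde\Omega(Jd^{1-1/(k+1)})$ bits, even with two clients and unlimited rounds. With a public reference, the optimal error is therefore a staircase. It drops by a factor of order $\delta$ at each of the budgets $Jd^{1/2},Jd^{2/3},Jd^{3/4},\dots$
- For least squares with Hessians within a factor $1\pm\delta$ of an unknown matrix of bounded condition number, the error on step $k$ is $q^k$, where $q=\delta/(1+\sqrt{1-\delta^2})$. This holds up to factors polynomial in $k$ and $1/(1-\delta)$. The lower bound here takes an even number of clients.
- Estimating $y^\top U_k\cdots U_1x$ to small constant accuracy, for unit vectors and orthogonal $n\times n$ matrices held alternately by two players, needs $\tilde\Omega(n^{k/(k+1)})$ bits. This is tight up to logarithms.

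## 2 RELATED WORK

**CASH and HP optimization in FL.** CASH was formulated by Thornton et al. [2013]. FedEx [Khodak et al., 2021] tunes HPs during federated training. FLoRA [Zhou et al., 2022] and FLASH [Alam et al., 2023] select before training, using local evaluations. We keep the second aim but allow arbitrary messages. Our assumptions are stronger than those of FLASH, which also applies to non-smooth learners such as tree ensembles.

**Communication in distributed optimization.** Bit lower bounds for finding a minimizer go back to Tsitsiklis and Luo [1987]; see also Vempala et al. [2020], Alistarh and Korhonen [2020] and Ghadiri et al. [2024]. Our least-squares expansion is a Chebyshev-accelerated form of DANE [Shamir et al., 2014]. Our hard instance splits a tridiagonal quadratic between two machines, as in Arjevani and Shamir [2015]. Higher-order expansions of an optimum in a data perturbation appear in Giordano et al. [2019]. The closest statistical analogue is Kong and Valiant [2018], who estimate the best linear fit from a number of *samples* sublinear in $d$.

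**Products of distributed matrices.** For the vector-in-subspace problem, which involves one matrix, Raz [1999] gave an $O(\sqrt n)$ protocol and Klartag and Regev [2011] proved $\Omega(n^{1/3})$. Wang [2026] obtained tight bounds. The case $k=1$ of our Theorem 3 is a variant of that problem, and we claim no novelty for its exponent. For longer alternating products, Gilboa et al. [2023] give $\Omega(\sqrt n)$. We know of no earlier tight bound for general $k$.

The exponents $1-1/k$ are known for the *query* complexity of Forrelation and its variants [Aaronson and Ambainis, 2018, Bansal and Sinha, 2021, Sherstov et al., 2021, Bravyi et al., 2021]. Lifting those bounds to communication uses large gadgets and does not directly preserve the exponent in the dimension.

**Lower-bound techniques.** Lemma 8 adapts the martingale and clean-up method of Girish et al. [2023], who treat Fourier levels one and two and note that their method extends further. Integrating a first-order bound along an interpolation also has precedents [Agrawal, 2020, Bansal and Sinha, 2021]. Our additional step is to condition on a hidden trajectory through the matrix product, which makes the players' inputs independent at every correlation. The factor $J$ comes from a direct-sum argument [Bar-Yossef et al., 2004], rejection-sampling compression [Barak et al., 2013], and the idea of measuring information under one hypothesis only [Göös et al., 2018].

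## 3 CASH FORMULATION IN FL

There are $N$ clients with public weights $\alpha_i\ge0$ summing to one, and $J$ algorithm-HP configurations. For each configuration, client $i$ holds a training loss $F_i$ and a validation loss $V_i$, both functions of $w\in\mathbb R^d$. Put
$$F=\sum_i\alpha_iF_i,\qquad V=\sum_i\alpha_iV_i,\qquad w^\star=\arg\min F,\qquad L=V(w^\star).$$
Write $L_j$ for the value of $L$ under configuration $j$. A protocol has *tolerance* $\varepsilon$ if, on every instance, the server outputs $\hat\jmath$ with
$$L_{\hat\jmath}\le\min_jL_j+\varepsilon$$
with probability at least $2/3$. Its cost is the worst-case total number of bits sent.

Protocols are measurable. Local computation and shared randomness are free, and the server has no private data. Our protocols route messages through the server. Our lower bounds hold even if everyone hears every bit.

**Smooth losses.** Models lie in $\mathcal W=\{w:\|w\|\le2\}$. The norm of a multilinear form is its largest absolute value on unit vectors, and
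$$\|f\|_{(s)}=\max_{0\le j\le s}\ \sup_{w\in\mathcal W}\|\nabla^jf(w)\|.$$
Fix $\kappa\ge3$. Each configuration has a reference pair $(F_0,V_0)$, and the minimizer $w_0$ of $F_0$ has norm at most one. For $i=0,\dots,N$, the losses are $C^s$ and satisfy, on $\mathcal W$,
$$\nabla^2F_i\succeq I/\kappa,\qquad \|F_i\|_{(s)},\|V_i\|_{(s)}\le\kappa,\qquad \|F_i-F_0\|_{(s)},\|V_i-V_0\|_{(s)}\le\delta .$$
The last condition holds, for example, if the per-example loss and its first $s$ derivatives are 1-Lipschitz in the example, and each dataset is within 1-Wasserstein distance $\delta$ of a reference dataset. There are two settings.

*Public Reference (PR):* everyone knows $(F_0,V_0)$, for instance from a public proxy dataset.

*No Reference (NR):* the pair exists but is not given to anyone.

**Least squares (LS).** Models lie in $\mathbb R^d$, and
$$F_i(w)=\tfrac12w^\top A_iw-b_i^\top w,\qquad V_i(w)=\tfrac12w^\top A_i'w-b_i'^\top w+c_i,$$
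with $\|b_i\|,\|b_i'\|,|c_i|\le1$. For some unknown $A_0$ with $I\preceq A_0\preceq\kappa I$,
$$(1-\delta)A_0\preceq A_i,A_i'\preceq(1+\delta)A_0 .$$
Here $\delta\in(0,1)$ need not be small, and the local minimizers need not be close. In all three settings, $\kappa$ and $\delta$ are known.

## 4 SCOUT FRAMEWORK

A *tree term* is a finite tree with a multilinear form on $(\mathbb R^d)^{\deg v}$ at each vertex $v$. Its value is obtained by contracting the forms along all edges. For example, $b^\top Ab'$ is the value of a path with two edges.

An *$e$-edge expansion* is a linear combination of expected values of tree terms with at most $e$ edges. Each expectation is over finitely many client indices drawn independently from $\alpha$. Once the indices are drawn, every vertex has an *owner*, a client who can compute its form without communication. The number of terms, the coefficients and the vertex norms must have public bounds independent of $d$ and $N$. After rescaling, the vertex norms are at most one.

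> **Algorithm 1** SCOUT
>
> 1. **Input:** order $k$ and sampling accuracy $\eta$.
> 2. For each configuration, take the expansion $\tilde L$ specified below.
> 3. Sample an estimate of $\tilde L$ by drawing the client indices and running Algorithm 2 on each term.
> 4. Take $O(\eta^{-2}\log J)$ independent samples in parallel, and form their median of means.
> 5. **Output:** the configuration with the smallest estimate.

Let $[x]$ denote unbiased randomized rounding of $x$ to an adjacent integer.

> **Algorithm 2** TreeSketch, for a tree with $e\ge1$ edges
>
> 1. Choose a root and set $h=\lceil d^{1-1/e}\rceil$. Process the vertices from the leaves upward.
> 2. The owner of a non-root vertex $v$ inserts the vectors received from its children into its form, obtaining $u_v\in\mathbb R^d$.
> 3. Using fresh public uniform vectors $g_1,\dots,g_h\in\{\pm1\}^d$, it sends the integers $[\langle g_l,u_v\rangle]$.
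> 4. The parent's owner decodes them as $\mathcal C(u_v)=h^{-1}\sum_l[\langle g_l,u_v\rangle]\,g_l$.
> 5. **Output:** the root's owner evaluates its form, rounds the result in the same way, and sends it to the server.

A tree with no edges is a scalar, which its owner rounds and sends.

### SCOUT EXPANSIONS

Let $\mathcal T_x[f](u)$ be the degree-$(k+1)$ Taylor polynomial of $f$ at $x$, evaluated at displacement $u$. The first two variants specify polynomial maps $\Phi_t$ and $\Psi_t$, where $t$ counts powers of $\delta$. Solve $u=\Phi_t(u)$ as a formal series $u(t)=\sum_{m\ge1}t^mu_m$, and set
$$\Psi_t(u(t))=\sum_{m\ge0}t^m\psi_m,\qquad \tilde L=\psi_0+\dots+\psi_{k+1}.$$

**Public Reference.** With $A_0=\nabla^2F_0(w_0)$, let
$$\Phi_t(u)=u-A_0^{-1}\mathcal T_{w_0}[\nabla F_0+t\nabla(F-F_0)](u),$$
$$\Psi_t(u)=\mathcal T_{w_0}[V_0+t(V-V_0)](u).$$

**No Reference.** Each client expands at its own minimizer $w_i$. With $A_i=\nabla^2F_i(w_i)$ and $\Delta_i=w_1-w_i$, let
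$$\Phi_t(u)=u-A_1^{-1}\sum_i\alpha_i\Big(\mathcal T_{w_i}[\nabla F_i](u+t\Delta_i)-(1-t)(A_i-A_1)u\Big),$$
$$\Psi_t(u)=\sum_i\alpha_i\,\mathcal T_{w_i}[V_i](u+t\Delta_i).$$

**Least Squares.** For $t\in[0,1]$, put $A_i(t)=(1-t)A_i+tA_i'$ and $b_i(t)=(1-t)b_i+tb_i'$. Suppressing $t$, define
$$A=\sum_i\alpha_iA_i,\quad b=\sum_i\alpha_ib_i,\quad H=\sum_i\alpha_iA_i^{-1},\quad \sigma=\frac{\delta^2}{1-\delta^2}.$$
Let $v=\sum_i\alpha_iA_i^{-1}b_i$ for odd $k$, and $v=0$ for even $k$. With $m=\lfloor k/2\rfloor$ and the Chebyshev polynomial $T_m$, put
$$p(x)=\frac{T_m(1+2(1-x)/\sigma)}{T_m(1+2/\sigma)},\qquad \tilde\varphi(t)=b^\top\big(I-p(HA)\big)A^{-1}b+b^\top p(HA)v .$$
The expansion is $\tilde L=\sum_i\alpha_ic_i-\tfrac12\big(\tilde\varphi(0)+\tilde\varphi'(0)\big)$. Since $p(0)=1$, the factor $A^{-1}$ cancels.

## 5 THEORETICAL ANALYSIS

All proofs are in the Supplementary Material that follows the references.

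**Preliminaries.** Throughout, $k\ge1$ is an integer, $d,J\ge2$, and
$$q(\delta)=\frac{\delta}{1+\sqrt{1-\delta^2}}.$$
In the PR and NR settings we assume $s\ge k+3$.

**Loss Optimality Analysis.** Each sketch can multiply the expected squared norm by about $d/h$. Its noise in any fixed direction, however, is of relative size $1/h$. The variance at the root is thus of order $(d/h)^{e-1}/h$, which determines the choice of $h$.

**Lemma 1.** *On a tree term with $e\ge1$ edges and vertex norms at most one, TreeSketch is unbiased, has variance at most $4e\,5^{e-1}+1/4$, and sends $O_e(d^{1-1/e}\log d)$ bits.*

**Theorem 2.** *For any $N$ and any weights, SCOUT attains tolerance $\varepsilon$ with $O_{k,\kappa,\delta}(J\log J\cdot d^{1-1/e}\log d)$ bits in each of the following cases.*

| Setting | Range of $\delta$ | Tolerance $\varepsilon$ | Edges $e$ |
|---|---|---|---|
| PR | $0<\delta\le\delta_0$ | $C\delta^{k+2}$ | $k$ |
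| NR | $0<\delta\le\delta_0$ | $C\delta^{k+2}$ | $5k+3$ |
| LS | $0<\delta<1$ | $C_0(1-\delta)^{-C_0}k^2q(\delta)^k$ | $k$ |

*Here $C$ and $\delta_0>0$ depend only on $k$ and $\kappa$, and $C_0$ is absolute.*

**Communication Cost Analysis.** The obstacle to doing better is the following *chain problem*. Under the law $P_\rho$, the matrices $U_1,\dots,U_k$ are Haar distributed on $O(n)$, the vectors $X,\xi$ are standard Gaussian in $\mathbb R^n$, and all of these are independent. Set
$$U=U_k\cdots U_1,\qquad Y=\rho\,UX+\sqrt{1-\rho^2}\,\xi .$$
The objects $X,U_1,\dots,U_k,Y$ are dealt alternately to Alice and Bob, starting with Alice.

**Theorem 3.** *For $n\ge n_0(k)$, every randomized protocol whose acceptance probabilities under $P_0$ and $P_{1/5}$ differ by at least $1/4$ uses at least $c_k\,n^{k/(k+1)}/\log^2n$ bits, where $c_k>0$.*

The normalized product $Y^\top UX/(\|X\|\|Y\|)$ concentrates at $\rho$ and is a path with $k+1$ edges. Lemma 1 therefore matches Theorem 3 up to logarithms.

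**Theorem 4.** *Let the weights be equal, $d\ge d_0(k)$ and $2\le J\le d$. Every protocol needs at least*
$$c_k\,J\,d^{\,1-1/(k+1)}/\log^3d$$
*bits to attain either of the following, where $c_k>0$ depends only on $k$:*

*(a) tolerance $c_k\delta^{k+2}$ in the PR or NR setting, for any $N\ge2$ and $0<\delta\le1$;*

*(b) tolerance $\sqrt{1-\delta^2}\,q(\delta)^k/100$ in the LS setting, for any even $N$ and $0<\delta<1$.*

**The Trade-off Between Bits and Dissimilarity.** Theorems 2 and 4 together give the main result.

**Corollary 5.** *Let $1-1/k<\beta<1-1/(k+1)$. Fix $\kappa$ and $\delta$, take equal weights, and let $\varepsilon^\star$ be the infimum of the tolerances attainable with $Jd^\beta$ bits. For all sufficiently large $d$ and all $2\le J\le d$,*
$$c_k\,\delta^{k+2}\le\varepsilon^\star\le C\delta^{k+2}\qquad(\text{PR},\ N\ge2,\ \delta\le\delta_0),$$
$$\frac{\sqrt{1-\delta^2}}{100}\,q(\delta)^k\le\varepsilon^\star\le\frac{C_0k^2}{(1-\delta)^{C_0}}\,q(\delta)^k\qquad(\text{LS},\ N\text{ even}).$$

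**Comparison with Local Evaluation and with Training.** Take $F_i=V_i=\frac12\|w\|^2-\frac\delta2b_i^\top w$ with unit vectors $b_i$. For two equally weighted clients, the cases $b_2=b_1$ and $b_2=-b_1$ give identical local losses, while their federated losses differ by $\delta^2/8$. Local losses alone thus leave an error of order $\delta^2$.

Now give all clients the same $b$, uniform on $\{\pm d^{-1/2}\}^d$. After $B\ge1$ bits, any model output by the server has expected excess loss at least $(1-O(B/d))\,\delta^2/8$ (Supplement C). With $o(d)$ bits the server therefore cannot appreciably improve on the reference model $w_0=0$. On the same budget, SCOUT can estimate the loss of the federated model to any fixed power of $\delta$.

## 6 CONCLUSION

For smooth strongly convex losses and small dissimilarity, selection without training is not limited to the accuracy of local evaluation. With a public reference, each further power of $\delta$ has an exact communication exponent, and the cost grows linearly in the number of configurations up to logarithms.

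The results are asymptotic in $d$. The communication constants grow quickly with $k$ and $1/\delta$, and we have not evaluated SCOUT empirically. We make no formal privacy claim. Without a reference, tolerance of order $\delta^{k+2}$ is attained here only with exponent $1-1/(5k+3)$, and the exact exponents remain open.

---

# Supplementary Material

## A PROOF OF LEMMA 1

Clearly $\mathbb E\,\mathcal C(u)=u$. Rounding adds variance at most $1/4$, and $\mathbb E\langle g,u\rangle^4\le3\|u\|^4$. By Cauchy–Schwarz, for fixed $a$ and $u$,
$$\mathbb E\langle a,\mathcal C(u)-u\rangle^2\le\big(3\|u\|^2+\tfrac14\big)\|a\|^2/h. \tag{1}$$
Put $\omega=5d/h\ge5$. Summing (1) over a basis shows that $\mathbb E\|u\|^2\le M$, with $M\ge1$, implies $\mathbb E\|\mathcal C(u)\|^2\le\omega M$. Messages from disjoint subtrees are independent. By induction, $\mathbb E\|u_v\|^2\le\omega^{e_v}$, where $e_v$ counts the edges below $v$.

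Start from the exact contraction and switch on compression one edge at a time, taking each edge after all edges below it. Suppose the $t$-th edge joins $v$ to its parent. The root value then changes by $\langle a,\mathcal C(u_v)-u_v\rangle$, where $a$ is the contraction of the rest of the tree.

The vector $a$ is a multilinear function, of norm at most one, of the messages from the maximal subtrees already compressed outside the subtree of $v$. Hence $a$ is independent of $u_v$, and $\mathbb E\|a\|^2\le\omega^{t-1-e_v}$. The changes are martingale differences. By (1), each has variance at most $4\omega^{e-1}/h\le4\cdot5^{e-1}$. The final rounding adds at most $1/4$.

Finally, $\|\mathcal C(u)\|\le2d\max(1,\|u\|)$ always holds. Every transmitted integer therefore has $O(e\log d)$ bits, and there are $eh+1$ of them. Relaying through the server at most doubles the cost. ∎

## B PROOF OF THEOREM 2

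Suppose $\tilde L$ is an $e$-edge expansion. By Lemma 1, each sample in Algorithm 1 is unbiased for $\tilde L$, has bounded variance, and costs $O(d^{1-1/e}\log d)$ bits. The median of means is within $\eta$ of $\tilde L$ with probability at least $1-1/(3J)$. The tolerance is then at most $2\eta+2\max_j|L_j-\tilde L_j|$.

Take $\eta=\delta^{k+2}$ for PR and NR, and $\eta=q(\delta)^k$ for LS. It remains to bound the bias and count the edges.

### B.1 Smooth losses

Put $r=k+2$. In this subsection, implicit constants depend only on $k$ and $\kappa$.

**Lemma 6.** *Let $\Phi_t(u)$ and $\Psi_t(u)$ be polynomials of bounded degree in $(t,u)$. Suppose their coefficients of $t^a$ consist of multilinear maps in $u$ of norm $O(\delta^a)$, and that $\Phi_0$ has no constant or linear term. If $u^\star=O(\delta)$ and $u^\star=\Phi_1(u^\star)+O(\delta^r)$, then for small enough $\delta$,*
$$\Psi_1(u^\star)=\sum_{m<r}\psi_m+O(\delta^r).$$

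*Proof.* The coefficient of $t^m$ in $\Phi_t(u(t))$ involves only $u_1,\dots,u_{m-1}$. So the formal solution exists, and $u_m=O(\delta^m)$ for $m<r$ by induction.

Let $\bar u=\sum_{m<r}u_m$. In the polynomial $\Phi_t(\sum_{m<r}t^mu_m)$, the coefficient of $t^m$ is $u_m$ for $m<r$ and is $O(\delta^m)$ otherwise. Thus $\Phi_1(\bar u)=\bar u+O(\delta^r)$. In the same way, $\Psi_1(\bar u)=\sum_{m<r}\psi_m+O(\delta^r)$.

On a ball of radius $O(\delta)$ about zero, $\Phi_1$ has Lipschitz constant $O(\delta)\le1/2$. Hence $\|u^\star-\bar u\|=O(\delta^r)$. The map $\Psi_1$ is $O(1)$-Lipschitz on that ball, which finishes the proof. ∎

The gradients of $F$ and of every $F_i$ at $w_0$ have norm at most $\delta$. By strong convexity, $w^\star$ and every $w_i$ lie within $\kappa\delta$ of $w_0$. For $\delta<1/\kappa$ they are interior points, so the corresponding gradients vanish. In the NR setting it also follows that $\Delta_i=O(\delta)$ and $A_i-A_1=O(\delta)$.

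Take $u^\star=w^\star-w_0$ for PR and $u^\star=w^\star-w_1$ for NR. Since $s\ge r+1$, Taylor's theorem gives
$$u^\star=\Phi_1(u^\star)+O(\delta^r),\qquad L=\Psi_1(u^\star)+O(\delta^r).$$
Lemma 6 applies in both settings and yields $|L-\tilde L|=O(\delta^{k+2})$.

*Edges for PR.* Unrolling the recursion writes $\psi_m$ as a bounded sum of tree terms. Each factor $t$ comes with one derivative of $F-F_0$ or $V-V_0$. Such a derivative is the $\alpha$-average of forms known to single clients. All other vertices are public.

Repeatedly merge a public vertex into a neighbor. The graph remains a tree, and the norm of a merged form is at most the product of the two norms. For $m\ge1$, exactly $m$ vertices remain, so there are $m-1\le k$ edges. The term $\psi_0$ is public.

*Edges for NR.* Split each $\Delta_i$ and each $A_i-A_1$ into its two summands. Every vertex then has a single owner and norm $O(1)$. We claim that each tree in $u_m$ has at most $5m-2$ vertices. A leaf from $t\Delta_i$ has order one and one vertex, so it obeys the same bound. The recursion has three kinds of terms.

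- The term $tA_1^{-1}A_i\Delta_i$ has order one and three vertices.
- The term $tA_1^{-1}(A_i-A_1)u$ adds one to the order and two vertices.
- A higher derivative with $j\ge2$ arguments of total order $m$ gives at most $2+5m-2j\le5m-2$ vertices.

This proves the claim. A tree in $\psi_m$ with $1\le m\le k+1$ thus has a root and at most $5m-2$ other vertices, hence at most $5k+3$ edges.

### B.2 Least squares

*Edges.* The function $\tilde\varphi$ is a linear combination of the terms $b^\top(HA)^{j-1}Hb$ for $1\le j\le m$ and, when $k$ is odd, $b^\top(HA)^jv$ for $0\le j\le m$. These are averages of paths with $2j$ and $2j+1$ edges respectively, and so with at most $k$ edges. The product rule preserves this form. Hence $\tilde L$ is a $k$-edge expansion.

*Bias.* Let $\varphi(t)=b^\top A^{-1}b$. Differentiating gives
$$L=\sum_i\alpha_ic_i-\tfrac12\big(\varphi(0)+\varphi'(0)\big).$$
So it suffices to bound the value and derivative at zero of
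$$\varphi-\tilde\varphi=b^\top p(HA)\,(A^{-1}b-v). \tag{2}$$
This scalar is invariant under linear changes of model coordinates. For the bound we may therefore take $A_0=I$, which does not increase $\|b_i\|$. Below, $O(\cdot)$ hides only absolute constants and fixed powers of $1/(1-\delta)$, and a dot denotes $d/dt$.

Averaging $A_i^{-1}\succeq2A^{-1}-A^{-1}A_iA^{-1}$ gives $H\succeq A^{-1}$. On $[1-\delta,1+\delta]$ we have $1-\delta^2\le x(2-x)\le1$. Therefore
$$H\preceq\frac{2I-A}{1-\delta^2}\preceq(1+\sigma)A^{-1}.$$
It follows that $Z=I+2(I-HA)/\sigma$ is similar, through $A^{1/2}$, to a symmetric matrix with spectrum in $[-1,1]$. Moreover,
$$I-HA=-\sum_i\alpha_iA_i^{-1}(A_i-A)A^{-1}(A_i-A).$$
Both $A_i-A$ and its derivative are $O(\delta)$, so $\dot Z=O(1)$.

Let $\hat T_j$ be the Chebyshev polynomials of the second kind, which satisfy $|\hat T_j|\le j+1$ on $[-1,1]$. Differentiating the recurrence $T_{j+1}(Z)=2ZT_j(Z)-T_{j-1}(Z)$ gives, for $m\ge1$,
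$$\frac d{dt}T_m(Z)=\hat T_{m-1}(Z)\dot Z+2\sum_{j=1}^{m-1}\hat T_{m-1-j}(Z)\,\dot Z\,T_j(Z)=O(m^2).$$
Write $q=q(\delta)$. Then $q+q^{-1}=2/\delta$, so $1+2/\sigma=(q^2+q^{-2})/2$ and $T_m(1+2/\sigma)\ge q^{-2m}/2$. Hence $p(HA)$ and its derivative are $O(k^2q^{2m})$.

For even $k$, the remaining factors in (2) and their derivatives are $O(1)$. For odd $k$, the factor $A^{-1}b-v=\sum_i\alpha_i(A^{-1}-A_i^{-1})b_i$ and its derivative are $O(\delta)=O(q)$. In both cases $|L-\tilde L|=O(k^2q^k)$. ∎

## C PROOF OF THEOREM 3

Write $\|\cdot\|_p$ for the $L^p$ norm. Matrices and tensors in this section carry the Frobenius norm. A random vector $Z$ has *degree $r$* if $\mathbb EZ=0$ and
$$\|\langle a,Z\rangle\|_p\le p^{r/2}\|a\|\qquad\text{for all $a$ and all }p\ge2.$$
A standard Gaussian vector has degree one. So does the vector obtained by setting it to zero outside a centered ball.

**Lemma 7.** *(a) If $Z,Z'$ are independent with degrees $r,r'$, then $Z\otimes Z'$ has degree $r+r'$. (b) If $O$ is Haar distributed on $O(m)$, then $\sqrt{m/3}\,O$ has degree one.*

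*Proof.* (a) View $a$ as a matrix with rows $a_i$. Conditioning on $Z'$ gives $\|\langle a,Z\otimes Z'\rangle\|_p\le p^{r/2}\big\|\,\|aZ'\|\,\big\|_p$. By the triangle inequality in $L^{p/2}$,
$$\big\|\,\|aZ'\|\,\big\|_p^2\le\sum_i\|\langle a_i,Z'\rangle\|_p^2\le p^{r'}\|a\|^2.$$

(b) A standard Gaussian $m\times m$ matrix factors as $G=O\,(G^\top G)^{1/2}$, with independent factors and $O$ Haar. By rotation invariance, $\mathbb E[G\mid O]=(\mathbb E\varsigma)\,O$, where $\varsigma$ is a uniformly chosen singular value of $G$. We have $\mathbb E\varsigma^2=m$ and $\mathbb E\varsigma^4=m(2m+1)\le3m^2$. Hölder's inequality gives $\mathbb E\varsigma\ge\sqrt{m/3}$. Conditional Jensen completes the proof. ∎

### C.1 What a protocol can learn about an inner product

Bounding each transcript separately would give $B^{r/2}$ in the next lemma. Saving a factor $\sqrt B$ is what makes Theorem 3 tight.

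**Lemma 8.** *Let Alice and Bob have independent inputs. Let $Z_A,Z_B$ be functions of their respective inputs, with values in the same Euclidean space, degrees $r_A,r_B\ge1$, and norms at most $R$, where $R\ge1$. Put $r=r_A+r_B$ and $\ell=\lceil\log_2(2R^2+2)\rceil$. The transcript $\Pi$ of a deterministic protocol with $B\ge1$ bits satisfies*
$$\mathbb E\,\big|\mathbb E[\langle Z_A,Z_B\rangle\mid\Pi]\big|\le C_r\,\ell^{(r+1)/2}B^{(r-1)/2}.$$

*Proof.* Insert dummy bits so that the players alternate for $2B$ turns. Set
$$T=6B\ell,\qquad C_1=\mathrm e^2(r+2)^r,\qquad \lambda_A=4C_1\ell\,T^{r_A}/B,$$
and define $\lambda_B$ likewise. We refine the protocol. Let $m_A,m_B$ be the conditional means of $Z_A,Z_B$ given all announcements so far. Both players know these means. On her turn, Alice does the following.

1. She announces $\lfloor\langle Z_A,m_B\rangle\rfloor$.
2. She announces her original bit.
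3. While the conditional covariance of $Z_A$ has an eigenvalue above $\lambda_A$, she announces $\lfloor\langle Z_A,u\rangle\rfloor$ for a top unit eigenvector $u$ chosen by a fixed rule. She makes at most $B$ such *clean-ups* in the whole protocol.

Bob acts symmetrically. Each partial transcript defines a product set of inputs. The inputs therefore stay conditionally independent, and one player's announcements do not change the conditional law of the other's input. There are at most $6B$ announcements, each with at most $2^\ell$ values, so there are at most $2^T$ complete transcripts.

*Step 1: the final means are small.* For an event $E$ of positive probability, Hölder's inequality with $p=2+\ln(1/\mathbb P(E))$ gives
$$\|\mathbb E[Z_A\mid E]\|^2\le \mathrm e^2\big(2+\ln(1/\mathbb P(E))\big)^{r_A}. \tag{3}$$
Let $\Lambda$ be minus the natural logarithm of the probability of the realized transcript. Counting transcripts gives $\mathbb P(\Lambda>T+x)\le \mathrm e^{-x}$. The final mean $\bar m_A$ therefore satisfies
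$$\big\|\,\|\bar m_A\|^2\big\|_\ell\le \mathrm e^2(2+T+\ell r_A)^{r_A}\le C_1T^{r_A}. \tag{4}$$
The same holds for Bob.

*Step 2: the clean-ups rarely run out.* Let $\mathcal G_t$ be generated by the first $t$ announcements. Let $K_t$ count Alice's clean-ups among them, and let $K$ be the final count. Note that $K_t$ is $\mathcal G_{t-1}$-measurable.

A clean-up lowers the conditional variance of $\langle Z_A,u\rangle$ from more than $\lambda_A$ to at most $1/4$. So the conditional expected squared increment of $m_A$ is at least $\lambda_A/2$. Orthogonality of martingale increments gives
$$\mathbb E[K-K_{t-1}\mid\mathcal G_{t-1}]\le\frac2{\lambda_A}\,\mathbb E\big[\|\bar m_A\|^2\mid\mathcal G_{t-1}\big].$$
As in Garsia [1973], summation by parts gives the pathwise bound
$$K^\ell\le\ell\sum_tK_t^{\ell-1}(K_t-K_{t-1})=\ell\sum_t\big(K_t^{\ell-1}-K_{t-1}^{\ell-1}\big)(K-K_{t-1}).$$
Taking expectations yields $\mathbb EK^\ell\le(2\ell/\lambda_A)\,\mathbb E[K^{\ell-1}\|\bar m_A\|^2]$. By Hölder's inequality and (4), $\|K\|_\ell\le B/2$. Hence $\mathbb P(K=B)\le2^{-\ell}$, and likewise for Bob.

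*Step 3: the inner product moves slowly.* Let $\mathcal F_j$ be generated by the first $j$ turns, and let
$$M_j=\mathbb E[\langle Z_A,Z_B\rangle\mid\mathcal F_j].$$
This equals $\langle m_A,m_B\rangle$ after turn $j$, and $M_0=0$. Let $\tau$ be the first turn at whose end some player has used $B$ clean-ups, or $2B$ if there is none.

Suppose turn $j\le\tau$ is Alice's. At its start, her conditional covariance is at most $\lambda_AI$. This follows from her previous clean-ups or, on her first turn, from $2^{r_A}\le\lambda_A$.

Let $D_j$ be the value of $m_B$ during turn $j$, with $D_j=0$ for $j\le0$. Her announcement at turn $j-2$ confines $\langle Z_A,D_{j-2}\rangle$ to a unit interval. Therefore
$$\mathbb E[(M_j-M_{j-1})^2\mid\mathcal F_{j-1}]\le\operatorname{Var}(\langle Z_A,D_j\rangle\mid\mathcal F_{j-1})\le2\lambda_A\|D_j-D_{j-2}\|^2+\tfrac12 .$$
Over Alice's turns, the $D_j$ form a martingale starting at zero. Thus $\sum_j\mathbb E\|D_j-D_{j-2}\|^2\le\mathbb E\|\bar m_B\|^2\le C_1T^{r_B}$. Adding Bob's turns gives
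$$\mathbb EM_\tau^2\le2C_1\lambda_AT^{r_B}+2C_1\lambda_BT^{r_A}+B=O_r(\ell^{r+1}B^{r-1}).$$
By Step 2, $\mathbb E|M_{2B}-M_\tau|\le2R^2\cdot2\cdot2^{-\ell}\le2$. The refined transcript determines $\Pi$, so Jensen's inequality finishes the proof. ∎

*The training claim in Section 5.* There, $\sqrt d\,b$ has degree one by Khintchine's inequality. Fix the coins of the protocol. Inequality (3) and the transcript count give $\mathbb E\|\mathbb E[b\mid\Pi]\|^2=O(B/d)$. Any output $\hat w$ of the server thus has $\mathbb E\,\frac12\|\hat w-\frac\delta2b\|^2\ge(1-O(B/d))\,\delta^2/8$.

### C.2 Conditioning on a hidden trajectory

By fixing all coins, it suffices to treat deterministic protocols. Let $\chi$ be the indicator of acceptance, and let $a(\rho)=\mathbb E_{P_\rho}\chi$. Realize $P_\rho$ as
$$X=\sqrt\rho\,S+\sqrt{1-\rho}\,X',\qquad Y=\sqrt\rho\,US+\sqrt{1-\rho}\,Y',$$
where $S,X',Y'$ are standard Gaussian vectors, independent of each other and of the matrices. We claim that
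$$a'(\rho)=\frac1{1-\rho}\,\mathbb E\big[\chi\cdot Y'^\top UX'\big]. \tag{5}$$

To see this, let $z\in\mathbb R^2$ be centered Gaussian with covariance $\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$. The $\rho$-derivative of its log-density is
$$(\Sigma^{-1}z)_1(\Sigma^{-1}z)_2-(\Sigma^{-1})_{12}.$$
Write $z=\sqrt\rho\,(z_0,z_0)+\sqrt{1-\rho}\,z'$ with independent standard Gaussians. Given $z$, the vector $z'$ has mean $\sqrt{1-\rho}\,\Sigma^{-1}z$ and covariance $I-(1-\rho)\Sigma^{-1}$. The derivative therefore equals $\mathbb E[z_1'z_2'\mid z]/(1-\rho)$. Given the matrices, the pairs $((UX)_i,Y_i)$ are independent copies of $z$. Summing over $i$ proves (5).

Now condition on the trajectory
$$\mathcal S=(S_0,\dots,S_k),\qquad S_0=S,\quad S_j=U_jS_{j-1},$$
and put $s_j=S_j/\|S\|$. Given $\mathcal S$, the matrices are independent, and $U_j$ is Haar subject to $U_js_{j-1}=s_j$. Thus
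$$U_j=s_js_{j-1}^\top+W_j,$$
where $W_j$ is a uniformly random isometry from $s_{j-1}^\perp$ to $s_j^\perp$, extended by zero. The variables $X',W_1,\dots,W_k,Y'$ are conditionally independent. In particular, *the players' inputs are independent given $\mathcal S$, for every $\rho<1$.*

Since $W_js_{j-1}=0$ and $s_j^\top W_j=0$, the mixed products vanish, and
$$Y'^\top UX'=\langle Y',s_k\rangle\langle s_0,X'\rangle+Y'^\top W_k\cdots W_1X'. \tag{6}$$
The first term has expected absolute value $2/\pi$.

In the second term, set each of $X',Y'$ to zero when its norm exceeds $n$. The term has second moment $n-1$, and the excluded event has exponentially small probability. So this changes it by $o(1)$ in $L^1$. In coordinates, the term is
$$\sum_{i_0,\dots,i_k}X'_{i_0}(W_1)_{i_1i_0}\cdots(W_k)_{i_ki_{k-1}}Y'_{i_k}.$$
Every index occurs in exactly one factor of Alice's and one of Bob's. Put $\gamma=\sqrt{(n-1)/3}$. The sum equals $\gamma^{-k}\langle Z_A,Z_B\rangle$, where $Z_A,Z_B\in(\mathbb R^n)^{\otimes(k+1)}$ are the tensor products of each player's factors among $X',\gamma W_1,\dots,\gamma W_k,Y'$.

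By Lemma 7, the conditional degrees of $Z_A$ and $Z_B$ sum to $k+2$. Their norms are at most $n^{k+2}$. Apply Lemma 8 for each fixed $\mathcal S$. Together with (5) and (6), it gives, uniformly for $\rho\le1/5$,
$$(1-\rho)\,|a'(\rho)|\le\frac2\pi+o(1)+C_k\,n^{-k/2}(\log n)^{(k+3)/2}B^{(k+1)/2}.$$
Suppose $B\le c_kn^{k/(k+1)}/\log^2n$ with $c_k$ small. Since $(k+3)/2\le k+1$, the right side is at most one for large $n$. Integrating gives
$$|a(1/5)-a(0)|\le\ln(5/4)<1/4. \qquad ∎$$

## D PROOF OF THEOREM 4

### D.1 Exact simulation of a protocol

The following variant of the rejection sampling of Barak et al. [2013] is exact on every input. This lets us measure information under $P_0$ alone.

**Lemma 9.** *Consider a two-player private-coin protocol with transcripts in $\{0,1\}^B$, where $B\ge2$, and fix a law $Q$ on $\{0,1\}^B$. There is a public-coin protocol with the following property. On every input pair, the players obtain a common sample from the transcript law $P$ of that pair, using $O\big((\mathrm{KL}(P\|Q)+1)\log B\big)$ bits in expectation.*

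*Proof.* Choose $m=O(\log B)$ with $2^{-m}<1/(B+1)$. At each node, replace the two conditional probabilities of $Q$ by positive multiples of $2^{-m}$ that sum to one and are at least $B/(B+1)$ times their old values. This raises the divergence by at most one.

Split $\{0,1\}^m$ in these proportions, and encode each bit by a uniform string from its part. The modified $Q$ becomes the uniform law on $\{0,1\}^{Bm}$, and the divergence is unchanged.

A prefix $w$ of the encoded transcript has probability $2^{-|w|}a(w)b(w)$. Here $a(w)$ is the product, over Alice's digits, of twice the conditional probability of that digit, and $b(w)$ is the same for Bob. Each player can compute their own factor. Under uniform digits, both factors are nonnegative martingales that at most double in one step.

Proceed in phases. From the current prefix $v$, draw a public uniform continuation. Let $w$ be its first prefix with $a(w)>8a(v)$ or $b(w)>8b(v)$, or the full string if there is none. The players find $w$ by exchanging two indices. They then accept independently, with probabilities $a(w)/(16a(v))$ and $b(w)/(16b(v))$, and they repeat the trial until both accept. A trial costs $O(\log B)$ bits and succeeds with probability exactly $1/256$. The accepted $w$ has the law of the true continuation stopped by the same rule. It becomes the new current prefix.

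Let $\pi$ be the true probability that a given phase stops before the end of the string. Let $D$ be the divergence of its stopped law from the stopped uniform law. Under uniform digits, the probability of stopping early is at most $2/8$, by the maximal inequality. If $\pi\ge1/2$, Pinsker's inequality gives $D\ge1/8$. So in every phase,
$$1\le8D+2(1-\pi).$$
Sum over phases and take expectations. By the chain rule, the $D$ terms total at most $\mathrm{KL}(P\|Q)+1$. The terms $1-\pi$ total one, since exactly one phase reaches the end. The expected number of phases is therefore $O(\mathrm{KL}(P\|Q)+1)$. ∎

### D.2 Embedding the chain in a loss

Let $n=\lfloor d/(k+1)\rfloor$. Use $k+1$ blocks of $n$ coordinates, indexed by $0,\dots,k$, and pad with zeros. Given a chain instance, put $x=X/\|X\|$ and $y=Y/\|Y\|$.

Let $E_j$ be the symmetric matrix with $U_j$ in block $(j,j-1)$, with $U_j^\top$ in block $(j-1,j)$, and with zeros elsewhere. Let $R_A$ be the sum of the $E_j$ over Alice's matrices, and define $R_B$ likewise. Each sum involves disjoint pairs of blocks, so each has operator norm at most one.

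Place $x/\sqrt2$ in block $0$ and $y/\sqrt2$ in block $k$. Let $b_A$ and $b_B$ collect the parts belonging to each player, so that both have norm at most one. For $\theta\in(0,1)$ and $\zeta\in(0,1]$, set
$$F_A=V_A=\tfrac12w^\top(I-\theta R_A)w-\zeta\,b_A^\top w,$$
and define $F_B=V_B$ likewise.

Let $M$ be the adjacency matrix of the path on $\{0,\dots,k\}$, and let $\Gamma=(I-\frac\theta2M)^{-1}$. On the blocks, the averaged Hessian is the conjugate of $\Gamma^{-1}\otimes I$ by $\operatorname{diag}(I,U_1,U_2U_1,\dots,U)$. The minimum of $(F_A+F_B)/2$ is therefore
$$L=-\frac{\zeta^2}{16}(\Gamma_{00}+\Gamma_{kk})-g\,y^\top Ux,\qquad g=\frac{\zeta^2\,\Gamma_{0k}}8. \tag{7}$$
Put $\mu_\pm=(1\pm\sqrt{1-\theta^2})/2$. The determinant recurrence for tridiagonal matrices gives
$$\det\Gamma^{-1}=\frac{\mu_+^{k+2}-\mu_-^{k+2}}{\sqrt{1-\theta^2}}\le\frac{\mu_+^k}{\sqrt{1-\theta^2}}.$$
By the cofactor formula, $\Gamma_{0k}=(\theta/2)^k/\det\Gamma^{-1}$. Since $\theta/(2\mu_+)=q(\theta)$,
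$$g\ge\zeta^2\sqrt{1-\theta^2}\;q(\theta)^k/8. \tag{8}$$

### D.3 From one chain to $J$ configurations

Build configurations $1,\dots,J-1$ from independent chain instances. Build configuration $J$ from a fixed public instance with $y^\top Ux=1/10$. Let $\mathsf H_0$ draw all the random instances from $P_0$. Let $\mathsf H_j$ be the same, except that instance $j$ is drawn from $P_{1/5}$.

Under $P_\rho$, we have $|y^\top Ux-\rho|\le1/100$ except with probability $\mathrm e^{-\Omega(n)}$. Since $J\le d$, this holds for all instances at once with probability $1-o(1)$.

Suppose a two-player protocol with $B$ bits has tolerance $g/12$. Say that it *accepts* if its output is not $J$. By (7), the relevant loss gaps are at least $0.09\,g>g/12$. So it accepts with probability at most $1/3+o(1)$ under $\mathsf H_0$, and at least $2/3-o(1)$ under every $\mathsf H_j$.

We may assume that $2\le B\le Jd$ and that all coins $\Omega$ are public. Let $\mathcal I_j$ denote instance $j$. By independence, under $\mathsf H_0$,
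$$\sum_{j<J}I(\Pi;\mathcal I_j\mid\Omega)\le I(\Pi;\mathcal I_1,\dots,\mathcal I_{J-1}\mid\Omega)\le B.$$
Fix $j$ with $I(\Pi;\mathcal I_j\mid\Omega)\le B/(J-1)$.

Given a single chain instance, the players place it at position $j$. They sample their parts of the other instances privately, which is possible because $P_0$ is a product of their marginals. For each value of $\Omega$, they simulate the resulting protocol by Lemma 9, taking $Q$ to be the transcript law under $\mathsf H_0$ given $\Omega$. Under $P_0$, the average divergence is the mutual information above. The expected cost under $P_0$ is thus at most
$$B'=O\big((B/J+1)\log d\big).$$
Stop and accept if the cost is about to exceed $100B'$. This raises the acceptance probability under $P_0$ by at most $1/100$, and it cannot lower the acceptance probability under $P_{1/5}$. For large $d$, the two probabilities still differ by more than $1/4$. Theorem 3 gives $100B'\ge c_kn^{k/(k+1)}/\log^2n$. Hence, for large $d$ and a smaller constant $c_k$,
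$$B\ge c_k\,J\,d^{k/(k+1)}/\log^3d.$$

### D.4 The three settings

Give $\lfloor N/2\rfloor$ clients Alice's losses and $\lfloor N/2\rfloor$ clients Bob's. If $N$ is odd, give the last client the public loss $\frac12\|w\|^2$. Alice and Bob can simulate any federated protocol on such instances at the same cost.

For part (b), $N$ is even. Take $\theta=\delta$, $\zeta=1$ and $A_0=I$. The instances belong to the LS class. By (8), $g/12\ge\sqrt{1-\delta^2}\,q(\delta)^k/100$.

For part (a), take $\theta=\zeta=\delta/4$ and the reference $F_0=V_0=\frac12\|w\|^2$. On $\mathcal W$, each perturbation has $\|\cdot\|_{(s)}$-norm at most $2\theta+2\zeta=\delta$. All losses have norm at most $3$, and all Hessians are at least $\frac34I$. The unconstrained minimizer lies in $\mathcal W$. The instances therefore belong to both the PR and NR classes.

For odd $N$, the averaged loss is that of Section D.2 with $\theta$ and $\zeta$ multiplied by $(N-1)/N\ge2/3$. For either parity, (8) and $q(\theta)\ge\theta/2$ give $g/12\ge c_k\delta^{k+2}$. ∎
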